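\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\M}{\mathcal M}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}

\title{The Filling Threshold of Deep Convolutional Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\emph{Abstract.}
We determine, asymptotically, how many channels a deep linear convolutional network needs in order to represent every filter on its receptive field. For signals of dimension at least two, the answer is given by counting parameters modulo changes of basis in the hidden layers. Once this count exceeds the dimension of the space of filters by a factor $1+o(1)$, every real filter is represented exactly. Below this threshold, the dimension of the function space is asymptotic to the count. The result covers architectures with several stages of different widths, separated by strides. For example, $L$ layers of $3\times3$ filters with $c_0$ input and $c_L$ output channels need $(1+o(1))\sqrt{c_0c_LL/2}$ hidden channels. Above the threshold, gradient flow from a rescaling of one fixed initialization reaches a global minimum of the square loss for all data. The same threshold governs the linear filters computed by ReLU networks. The method also gives the asymptotic worst-case width of homogeneous algebraic branching programs in a fixed number of variables.

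\medskip
\noindent\emph{Key words.} Convolutional network, channels, neuromanifold, filling architecture, matrix polynomial, lattice tiling, algebraic branching program.

\medskip
\noindent\emph{AMS subject classifications.} 68T07, 14P10, 15A23, 52C22, 68Q06.

\section{Introduction}

Convolutional networks for images build large filters by stacking small ones. This design was popularized in \cite{SZ}, and whether it costs expressive power was asked in \cite{Sze}. Without activation functions, the question is algebraic. The filters that an architecture can represent form a semi-algebraic set, its \emph{function space}, inside the vector space of all filters on the receptive field. The architecture is \emph{filling} if the two are equal. Determining the filling architectures and the dimension of the function space are basic problems in the geometric study of neural networks \cite{KTB,MSMTK}.

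Kohn, Merkh, Mont\'ufar and Trager \cite{KMMT} studied linear convolutional networks (LCNs) with one channel per layer, where composing layers amounts to multiplying polynomials. For one-dimensional signals and stride one, the function space has full dimension. For images it does not, since a generic polynomial in several variables is irreducible. Networks used in practice have many channels, and their layers are \emph{matrices} of polynomials. We ask how large these matrices must be for every filter to factor.

\paragraph{Main results}
Section~\ref{sec:setup} introduces multi-channel LCNs and the two numbers that govern their geometry. One is the dimension $N$ of the space of all filters. The other is the number $P$ of parameters modulo changes of basis. Filling requires $P\ge N$.

Section~\ref{sec:tiles} computes the differential of the parameterization at layers that are scalar matrices. Its image is spanned by monomials, and the exponents of these monomials give a tiling of the integer lattice.

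Section~\ref{sec:main} contains our main result, Theorem~\ref{thm:main}. It applies to signals of dimension $D\ge2$ and to networks made of boundedly many stages, whose hidden widths exceed the input and output widths by a constant factor depending on $\eps$. Such a network is filling as soon as $(1-\eps)P\ge N$. More generally, it represents all filters on any cube in the receptive field, provided that these filters have at most $(1-\eps)P$ coefficients. For $L$ layers of constant width and filter size $k$, the least filling width is therefore
\[
(1+o(1))\sqrt{\frac{c_0c_L\,(k-1)^D}{k^D-1}}\;L^{(D-1)/2}.
\]
We also give an explicit bound of this order that holds for every depth, and we prove the analogous sharp result for algebraic branching programs.

Section~\ref{sec:opt} shows that the same number of channels suffices for global convergence of gradient flow from a suitable initialization. Section~\ref{sec:relu} transfers the results on function spaces to ReLU networks.

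\paragraph{Overview of previous works}
\emph{Function spaces.}
The theory of \cite{KMMT} has been extended to larger strides \cite{KMST}, Euclidean distance degrees \cite{Sha}, polynomial activations \cite{SMK}, and gradient flow \cite{AKR,DRT}. These works focus on a single channel. Two-layer multi-channel LCNs were studied in \cite{JRG} from the point of view of norm regularization. For fully-connected polynomial networks, filling widths were bounded in \cite{KTB}. With one hidden layer and one output, the dimension is given by the Alexander--Hirschowitz theorem \cite{AH}, which says that the parameter count is correct apart from a known list of exceptions. Theorem~\ref{thm:main} is an asymptotic statement of this kind for deep convolutional networks. It applies to all real filters, not only to generic complex ones.

\emph{Decompositions of large filters.}
Factoring univariate polynomials is the basis of Zhou's universality theorem for one-dimensional convolutional networks \cite{Zho}. For images, He, Li and Xu \cite{HLX} write any filter of size $(2L+1)\times(2L+1)$ with one input channel as a composition of $L$ layers of $3\times3$ filters. They use $(2l+1)^2$ channels after layer $l$, for any number of output channels, and they allow padding. For a fixed number of output channels, we reduce the width from order $L^2$ to order $\sqrt L$ and find the optimal constant.

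\emph{Algebraic complexity.}
An LCN is a variant of an algebraic branching program \cite{Nis,GGIL}. Saving a square root by forming all products of two short lists of monomials goes back to Paterson and Stockmeyer \cite{PS}. Lovett \cite{Lov} used this idea to compute every polynomial of degree $d$ in $n$ variables with $\binom{n+d}{n}^{1/2}(nd)^{O(1)}$ multiplications. We use it too. Two further difficulties arise here: the depth cannot exceed what the degree forces, and a sharp constant requires that almost every weight be used. In this last respect our result resembles Lupanov's theorem on Boolean circuits \cite{Lup}.

\paragraph{Notation}
We write $[n]=\{0,\dots,n-1\}$, and $e_1,\dots,e_D$ for the standard basis of $\Z^D$. Sums of subsets of $\Z^D$ are Minkowski sums, and $SX=\{Su:u\in X\}$ for an integer $S$. A \emph{cube of side $n$} is a translate of $[n]^D$. For finite $X\subset\Z^D$, we let $\R[X]$ be the span of the Laurent monomials $x^u$ with $u\in X$. Throughout, $D\ge2$.

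\section{Multi-channel linear convolutional networks}\label{sec:setup}

An \emph{architecture} of depth $L\ge2$ consists of numbers of channels, or \emph{widths}, $c_0,\dots,c_L$, filter sizes $k_1,\dots,k_L\ge2$, and strides $s_1,\dots,s_L$. We assume $s_l\le k_l$, so that no input is skipped. A signal at \emph{level} $l$ assigns a vector $X_u\in\R^{c_l}$ to each position $u$ of a $D$-dimensional grid. The levels $1,\dots,L-1$ are \emph{hidden}. \emph{Layer} $l$ maps level $l-1$ to level $l$, without padding, by
\[
(\alpha_l(X))_u=\sum_{j\in[k_l]^D}W_{l,j}\,X_{s_lu+j},\qquad W_{l,j}\in\R^{c_l\times c_{l-1}}.
\]

\subsection{Products of polynomial matrices}

Let $S_l=s_1\cdots s_{l-1}$. We call $\Lambda_l=S_l[k_l]^D$ the \emph{support} of layer $l$, and we identify the layer with the matrix $W_l=\sum_jW_{l,j}\,x^{S_lj}\in\R[\Lambda_l]^{c_l\times c_{l-1}}$. Substituting one layer into the next shows, as in \cite{KMMT}, that $\alpha_L\circ\dots\circ\alpha_1$ is the convolution with filter
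\[
\mu(\theta)=W_L\cdots W_1,\qquad\theta=(W_1,\dots,W_L).
\]
For a set $J$ of layers, put $\Lambda_J=\sum_{l\in J}\Lambda_l$. Let $n_l=1+\sum_{i\le l}(k_i-1)S_i$. Induction gives $S_{l+1}\le n_l$, and hence $\Lambda_1+\dots+\Lambda_l=[n_l]^D$. The \emph{receptive field} is $\Omega=[n_L]^D$.

The \emph{function space} $\M\subseteq\R[\Omega]^{c_L\times c_0}$ is the image of $\mu$. It is semi-algebraic and closed under multiplication by real scalars, and its dimension is the maximal rank of $d\mu$. The architecture is \emph{thick} if $\M$ has full dimension, and \emph{filling} if $\M=\R[\Omega]^{c_L\times c_0}$. We set
\[
N=c_0c_L|\Omega|,\qquad P=\sum_{l=1}^L|\Lambda_l|\,c_lc_{l-1}-\sum_{l=1}^{L-1}c_l^2 .
\]
In proofs we also allow arbitrary finite supports $\Lambda_l$, with $\Omega=\Lambda_1+\dots+\Lambda_L$.

\begin{lemma}\label{lem:upper}
Suppose that $|\Lambda_l|\ge3$ for all $l$, and that every hidden level is adjacent to a hidden level of the same width. Then $\dim\M\le\min(P,N)$.
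\end{lemma}

\begin{proof}
The group $\prod_{l=1}^{L-1}\mathrm{GL}(c_l)$ acts on the fibers of $\mu$ by $W_l\mapsto G_lW_lG_{l-1}^{-1}$, where $G_0$ and $G_L$ are identity matrices. It suffices to show that a generic $\theta$ has trivial stabilizer. Let $M_0,M_1,M_2$ be three coefficients of a square layer $W_l$. If $G_lM_j=M_jG_{l-1}$ for all $j$, then $G_{l-1}$ commutes with the generic matrices $M_0^{-1}M_1$ and $M_0^{-1}M_2$. So $G_{l-1}$ and $G_l$ are scalar. By hypothesis, every $G_l$ is then scalar. Since no layer vanishes, all these scalars equal $1$.
\end{proof}

\subsection{Spanning a set of monomials}

To obtain statements about all filters rather than generic ones, we work near the zero filter.

\begin{definition}
An architecture \emph{spans} $Q\subseteq\Omega$ if there are an affine subspace $\Theta$ of its parameter space and a point $\theta_0\in\Theta$ such that $\mu(\Theta)\subseteq\R[Q]^{c_L\times c_0}$, $\mu(\theta_0)=0$, and the differential of $\mu|_\Theta$ at $\theta_0$ maps onto $\R[Q]^{c_L\times c_0}$.
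\end{definition}

This property is preserved when hidden widths are increased, since channels can be left unused. The \emph{sum} of two architectures with the same supports and the same $c_0,c_L$ is obtained by adding their hidden widths.

\begin{lemma}\label{lem:span}
\begin{enumerate}
\item[a)] If an architecture spans $Q$, then $\R[Q]^{c_L\times c_0}\subseteq\M$.
\item[b)] If two architectures span $Q_1$ and $Q_2$, then their sum spans $Q_1\cup Q_2$.
\item[c)] Any $Q\subseteq\Omega$ is spanned if all hidden widths are at least $c_0|Q|$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a), the implicit function theorem shows that $\M$ contains a neighborhood of $0$ in $\R[Q]^{c_L\times c_0}$, and $\M$ is closed under scaling. For b), run the two networks on disjoint channels and add their outputs. For c), by b) we may assume $Q=\{u\}$. Write $u=\sum_lu_l$ with $u_l\in\Lambda_l$. Take $W_l=x^{u_l}\Id_{c_0}$ for $l<L$, and let $W_L$ be $x^{u_L}$ times an arbitrary constant matrix.
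\end{proof}

\section{Scalar layers and tilings}\label{sec:tiles}

A layer of width $w$ whose support has $h$ points contributes $(h-1)w^2$ to $P$. In this section we find parameters at which all of these degrees of freedom appear as distinct monomials.

Let $A,B\subset\Z^D$ be finite sets with $c_L|A|\le w$ and $c_0|B|\le w$. Let $\mathbf A$ be the $c_L\times w$ matrix obtained by placing the blocks $x^a\Id_{c_L}$, $a\in A$, side by side and appending zero columns. Let $\mathbf B$ be the $w\times c_0$ matrix obtained by stacking the blocks $x^u\Id_{c_0}$, $u\in B$, and appending zero rows.

\begin{lemma}\label{lem:diff}
Let $\Pi\subset\Z^D$ be a finite set containing $0$ and some $v\ne0$. For $t=1,\dots,T$, let $\Pi_t=y_t+\Pi$ be a translate of $\Pi$, and put $p_t=x^{y_t}(x^v-t)\in\R[\Pi_t]$. Consider the map
\[
(V_1,\dots,V_T)\longmapsto\mathbf A\,V_T\cdots V_1\,\mathbf B,\qquad V_t\in\R[\Pi_t]^{w\times w}.
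\]
Its differential at $V_t=p_t\Id_w$ has image $\R[B+Z]^{c_L\times c_0}$, where
\[
Z=A+(y_1+\dots+y_T)+\Pi+[T]v\ \subseteq\ A+\Pi_1+\dots+\Pi_T .
\]
\end{lemma}

\begin{proof}
The differential sends $(\dot V_t)_t$ to $\mathbf A\big(\sum_t\dot V_t\prod_{i\ne t}p_i\big)\mathbf B$. The Lagrange polynomials $\prod_{i\ne t}(z-i)$, $t=1,\dots,T$, are a basis of the polynomials in $z$ of degree less than $T$. Setting $z=x^v$, we see that the middle factor ranges over all matrices with entries in $\R[y_1+\dots+y_T+\Pi+[T]v]$. Its block in position $(a,u)\in A\times B$ has size $c_L\times c_0$, and it enters the product multiplied by $x^{a+u}$. This gives the image. The inclusion holds because $0,v\in\Pi$.
\end{proof}

By a \emph{stencil} we mean a cube $\Sigma=[k]^D$ with $k\ge2$, or the simplex $\Sigma=\Delta=\{0,e_1,\dots,e_D\}$. The simplex is needed only for Section~\ref{sec:abp}. Put $h=|\Sigma|$, and define a linear form $\phi\colon\Z^D\to\Z$ and a point $\delta\in\Sigma$ by
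\[
\phi(u)=\sum_ik^{i-1}u_i,\quad\delta=(k-1,\dots,k-1)\qquad\text{or}\qquad\phi(u)=\sum_ii\,u_i,\quad\delta=e_D,
\]
respectively. In both cases $\phi$ maps $\Sigma$ bijectively onto $[h]$, and $\phi(\delta)=h-1$. Fix a basis $g_1,\dots,g_{D-1}$ of the lattice $\ker\phi$, and let
\[
H_T=(\Sigma\setminus\{\delta\})+[T]\delta,\qquad A_\beta=[\beta]g_1+\dots+[\beta]g_{D-1}.
\]
For cubes, the next lemma is a discrete form of Stein's tiling by notched cubes \cite{Ste}.

\begin{lemma}\label{lem:tile}
The form $\phi$ maps $H_T$ bijectively onto $[(h-1)T]$. For all positive integers $S,\beta,T$, the set $S(A_\beta+H_T)$ has $(h-1)T\beta^{D-1}$ points, and $\Z^D$ is a disjoint union of translates of it.
\end{lemma}

\begin{proof}
The first claim is division with remainder by $h-1$. It shows that $H_T$ is a system of representatives for $\Z^D$ modulo $\ker\phi\oplus\Z T\delta$. The set $A_\beta$ is a system of representatives for $\ker\phi$ modulo $\beta\ker\phi$. So every point of $\Z^D$ is uniquely a sum of points of $H_T$, $A_\beta$ and $\beta\ker\phi\oplus\Z T\delta$. This proves the case $S=1$. In general, tile each coset of $S\Z^D$ separately.
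\end{proof}

\begin{example}
For $3\times3$ filters, $\Sigma+[T]\delta$ is a diagonal chain of $T$ squares in which consecutive squares share a corner. Removing the last corner leaves the $8T$ points of $H_T$. The translates of $H_T$ by integer combinations of $(3,-1)$ and $(2T,2T)$ tile $\Z^2$.
\end{example}

\section{Function space of deep networks}\label{sec:main}

We state the main results first and prove them in Sections~\ref{sec:cell} and~\ref{sec:proof}.

\subsection{The filling threshold}

Common architectures consist of a few stages of constant width, with strides between the stages. The following definition captures this design.

\begin{definition}
Let $K\ge2$ be an integer. An architecture is \emph{$K$-regular} if $k_l\le K$ for all $l$, $S_L\le K$, and the hidden levels can be partitioned into intervals, called \emph{stages}, with the following properties.
\begin{enumerate}
\item Each stage has at least $\max(2,L/K)$ levels, all of the same width.
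\item The \emph{inner layers} of a stage, that is, the layers joining two of its levels, have stride one and a common filter size.
\end{enumerate}
\end{definition}

No relation is assumed between the widths of different stages.

\begin{theorem}\label{thm:main}
For all $D,K\ge2$ there is a constant $C$ with the following property. Let $0<\eps<1$, and consider a $K$-regular architecture whose hidden widths are all at least $C\eps^{-(D+1)^2}(c_0+c_L)$.
\begin{enumerate}
\item[a)] The architecture spans every cube $Q\subseteq\Omega$ with $c_0c_L|Q|\le(1-\eps)P$. Hence it represents every filter supported on $Q$.
\item[b)] It is filling if $N\le(1-\eps)P$, and it is not thick if $N>P$.
\item[c)] We have $(1-2\eps)\min(P,N)\le\dim\M\le\min(P,N)$.
\end{enumerate}
\end{theorem}

Part a) is optimal up to the factor $1-\eps$, by Lemma~\ref{lem:upper}. It shows that depth and width can be traded freely: once the cube fits in the receptive field, only $P$ matters.

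We call an architecture \emph{uniform} if it has stride one, a single filter size $k$, and a single hidden width $c$. In that case, with $h=k^D$,
\begin{equation}\label{eq:uniform}
N=c_0c_L\big(L(k-1)+1\big)^D,\qquad P=\big((h-1)(L-2)-1\big)c^2+hc(c_0+c_L).
\end{equation}

\begin{corollary}\label{cor:uniform}
Fix $D,k,c_0,c_L$, and consider uniform architectures with $L\to\infty$.
\begin{enumerate}
\item[a)] The least thick width and the least filling width are both equal to
\[
\big(1+O(L^{-\eta})\big)\sqrt{\frac{c_0c_L\,(k-1)^D}{k^D-1}}\;L^{(D-1)/2},\qquad\eta=\frac{D-1}{2(D+1)^2}.
\]
\item[b)] We have $\dim\M=(1-o(1))\min(P,N)$, uniformly over all widths $c\ge1$.
\end{enumerate}
\end{corollary}

\begin{example}
For images and $3\times3$ filters, the threshold is asymptotic to $\sqrt{c_0c_LL/2}$. At this width the network has $9/8+o(1)$ weights per coefficient of the end-to-end filter. For volumes and $3\times3\times3$ filters, the threshold is asymptotic to $2L\sqrt{c_0c_L/13}$.
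\end{example}

\begin{remark}
Some hypotheses on widths and strides are needed. If $c_0>k_1^Dc_1$, then every filter in $\M$ annihilates a nonzero constant vector. When $c_0\le c_L|\Omega|$, this prevents filling however large $P$ is. If instead $s_l=k_l=2$ for all $l$, with $L$ even, $c_0=c_L=1$ and constant hidden width $c$, then the coefficients of $\mu(\theta)$ can be arranged in a $\sqrt N\times\sqrt N$ matrix of rank at most $c$. Filling then requires $c\ge\sqrt N$, so $P/N$ must grow linearly in $L$.
\end{remark}

\subsection{Spanning a small cube}\label{sec:cell}

We will cut the cube of Theorem~\ref{thm:main} into smaller cubes and give each of them its own interval of layers. This subsection treats one small cube. Implied constants depend only on $D$ and $K$.

We allow general supports $\Lambda_1,\dots,\Lambda_L$. A cube $Q$ and an interval $I$ of layers are in \emph{normal position} if the following hold.
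\begin{enumerate}
\item[(N1)] Every $\Lambda_l$ contains $0$.
\item[(N2)] For some $l_0\ge1$ we have $Q\subseteq\Lambda_1+\dots+\Lambda_{l_0}$ and $I\subseteq\{l_0+1,\dots,L-1\}$.
\item[(N3)] The supports $\Lambda_l$, $l\in I$, are translates of one set $S\Sigma$, where $\Sigma=[k]^D$ and $S,k\le K$; or they all equal $\Sigma=\Delta$, in which case we put $S=1$.
\end{enumerate}
As before, $h=|\Sigma|$.

\begin{proposition}\label{prop:cell}
There is a constant $C_1$ with the following property. Let $q\ge C_1$, $\nu\ge q^{D+1}$ and $w\ge q^{(D+1)^2}(c_0+c_L)$ be integers. Let a cube $Q$ of side $\nu$ and an interval $I$ be in normal position, with
\begin{equation}\label{eq:length}
|I|\ \ge\ \Big(1+\frac{C_1}q\Big)\frac{c_0c_L\,\nu^D}{(h-1)w^2}+\frac{C_1\nu}{q^D}.
\end{equation}
Then $Q$ is spanned using at most $C_1q^{D(D+1)}(c_0+c_L)$ channels at every hidden level, together with $w$ further channels at the levels between consecutive layers of $I$.
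\end{proposition}

The idea is to divide $I$ into rounds. Most layers of a round form a product as in Lemma~\ref{lem:diff}. The remaining few layers supply the matrices $\mathbf A$ and $\mathbf B$, drawing on a small stock of monomials that is carried through the whole network.

\begin{proof}
Put
\[
b=\lceil\nu/q^{D+1}\rceil,\qquad\tau=C_0b,\qquad T=q\tau,\qquad\beta=\min\big(b,\lfloor(w/c_L)^{1/(D-1)}\rfloor\big).
\]
Here $C_0$ is an integer constant, chosen so that for every interval $J\subseteq I$ of $\tau$ layers,
\begin{equation}\label{eq:window}
\Lambda_J\text{ contains a translate of }SA_\beta\text{, and a translate of }S[b]^D\text{ through }0 .
\end{equation}
Such a constant exists because $A_\beta$ has diameter $O(b)$. Indeed, by (N1) and (N3), either $\Lambda_J$ is a translate of $S[\tau(k-1)+1]^D$ through $0$, or it contains $[\lfloor\tau/D\rfloor+1]^D$. Note that $T=O(\nu/q^D)$.

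\medskip\noindent\emph{Step 1: a stock of monomials.}
Divide each side of $Q$ into $\lceil\nu/b\rceil$ intervals of at most $b$ integers. In each interval, keep the least and the greatest member of each residue class modulo $S$. Let $U\subseteq Q$ be the product of the $D$ sets kept. If $y'\le y\le y''$ are congruent modulo $S$ and $y''-y'<b$, then $y+S[b]\subseteq\{y',y''\}+S[b]$. Hence $U+S[b]^D=Q+S[b]^D$. By \eqref{eq:window},
\begin{equation}\label{eq:stock}
Q\subseteq U+\Lambda_J\quad\text{for every interval }J\subseteq I\text{ of }\tau\text{ layers.}
\end{equation}
Moreover, $|U|\le(2S\lceil\nu/b\rceil)^D=O(q^{D(D+1)})$.

We split the channels into four \emph{registers}. The \emph{stock} has $c_0|U|$ channels, and the \emph{output} and \emph{auxiliary} registers have $c_L$ channels each. These three exist at all hidden levels. The \emph{work} register has $w$ channels and exists between consecutive layers of $I$. The \emph{content} of a register at level $l$ is the corresponding block of rows of $W_l\cdots W_1$. By (N1), any layer can pass on the content of a register unchanged, and it does so unless we say otherwise.

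Using (N2), the first $l_0$ layers put the blocks $x^u\Id_{c_0}$, $u\in U$, into the stock. The other registers start at zero. The last layer returns the output register. By \eqref{eq:stock}, any $\tau$ consecutive layers of $I$ can \emph{load} a work channel with any row whose only nonzero entry is $x^u$, $u\in Q$. To do so, we read a suitable row of the stock and multiply it by one monomial in each layer. All $w$ work channels can be loaded at the same time.

\medskip\noindent\emph{Step 2: rounds.}
A \emph{round} consists of four consecutive intervals $J_0,J_1,E,J_2\subseteq I$, of lengths $\tau,\tau,T,\tau$. It comes with data as in Lemma~\ref{lem:diff}: sets $B$ and $A\subseteq\Lambda_{J_2}$, and translates $\Pi_1,\dots,\Pi_T$ of a set $\Pi$. We require that $\Pi_t$ contain $0$ and lie in the support of the $t$-th layer of $E$, and that
\begin{equation}\label{eq:adm}
B\subseteq Q,\qquad B+A+\Pi_1+\dots+\Pi_T\subseteq Q .
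\end{equation}
In particular, $B+A\subseteq Q$. The layers of the round act as follows.
\begin{itemize}
\item The matrix $\mathbf{AB}$ is a sum of at most $w$ matrices, each with a single nonzero entry $x^u$, $u\in B+A$. During $J_0$ we load one work channel for each of them. The last layer of $J_0$ sums the results into the appropriate auxiliary channels, overwriting them. The auxiliary register now holds $\mathbf{AB}$.
\item During $J_1$ we load the work register with $\mathbf B$.
\item The $t$-th layer of $E$ multiplies the work register by a free matrix $V_t\in\R[\Pi_t]^{w\times w}$, and the auxiliary register by $p_t$.
\item During $J_2$ we multiply each work channel by the monomial in the corresponding column of $\mathbf A$. The last layer of $J_2$ adds the results to the appropriate output channels and subtracts the auxiliary register.
\end{itemize}
The round thus adds to the output register the matrix
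\[
\mathbf A\,(V_T\cdots V_1-p_1\cdots p_T\,\Id_w)\,\mathbf B .
\]
By \eqref{eq:adm}, this matrix has entries in $\R[Q]$ for all $V_1,\dots,V_T$. It vanishes at $V_t=p_t\Id_w$. By Lemma~\ref{lem:diff}, its differential there has image $\R[B+Z]^{c_L\times c_0}$.

We use disjoint rounds and let $\Theta$ be the affine space parameterized by all their matrices $V_t$. The network then spans $Q$, provided that the \emph{tiles} $u+Z$, $u\in B$, of all the rounds together cover $Q$. Each round can serve $\lfloor w/c_0\rfloor$ tiles. We use two types of rounds, both with $|A|=\beta^{D-1}\le w/c_L$. Within each type, $Z$ is the same up to translation.

\medskip\noindent\emph{Step 3: the interior.}
Let $\rho=4K^2T$, and call $y\in Q$ \emph{interior} if $y+\{-\rho,\dots,\rho\}^D\subseteq Q$. In a round of the first type, we take $\Pi=S\Sigma$ and $v=S\delta$, and $\Pi_t$ is the whole support of the layer. We let $A\subseteq\Lambda_{J_2}$ be a translate of $SA_\beta$. Then $Z$ contains a translate of $S(A_\beta+H_T)$.

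Take the tiling of $\Z^D$ from Lemma~\ref{lem:tile}, and keep the pieces that contain an interior point $y$. For any such piece and any round of the first type, choose $u$ so that $u+Z$ contains the piece. Every support in $I$ lies in $[-K^2,K^2]^D$, so
\[
\{0\}\cup Z\ \subseteq\ \{0\}\cup(A+\Pi_1+\dots+\Pi_T)\ \subseteq\ \Lambda_{E\cup J_2}\ \subseteq\ [-\rho/2,\rho/2]^D .
\]
Since $y\in u+Z$, it follows that $u+\Lambda_{E\cup J_2}\subseteq Q$. So placing $u$ in $B$ respects \eqref{eq:adm}. The pieces kept are disjoint and lie in $Q$, so there are at most $\nu^D/((h-1)T\beta^{D-1})$ of them.

\medskip\noindent\emph{Step 4: the boundary.}
In a round of the second type, we take $\Pi=\{0,Se_1\}$ and $v=Se_1$. We let $\Pi_t$ be $\{0,Se_1\}$ or $\{-Se_1,0\}$, chosen to lie in the support of the layer. By \eqref{eq:window}, we can take for $A\subseteq\Lambda_{J_2}$ a translate of $S(\{0\}\times[\beta]^{D-1})$ through $0$. Then $Z=A+\Pi_1+\dots+\Pi_T$ contains $0$ and is a translate of $S([T+1]\times[\beta]^{D-1})$. So every tile $u+Z\subseteq Q$ respects \eqref{eq:adm}.

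A full box with sides $S(T+1),S\beta,\dots,S\beta$ is a union of $S^D$ such tiles. These sides are at most $\rho$, and $\rho\le\nu$ if $C_1$ is large. The points of $Q$ that are not interior lie in $2D$ slabs inside $Q$, each with one side $\rho$ and the other sides $\nu$. Each slab is a union of full boxes, possibly overlapping, whose total size is at most $2^D$ times its own. Hence $O(\nu^{D-1}/\beta^{D-1})$ tiles of the second type cover the slabs.

\medskip\noindent\emph{Step 5: counting layers.}
Since $T/\nu=O(1/q)$, the total number of tiles is
\[
m\le\big(1+O(1/q)\big)\frac{\nu^D}{(h-1)T\beta^{D-1}} .
\]
They are served by at most $m/\lfloor w/c_0\rfloor+2$ rounds. If $\beta=b$, then $m=O(q^{D(D+1)})$, which is at most $\lfloor w/c_0\rfloor$ for large $C_1$, and two rounds suffice. Otherwise $\beta=\lfloor(w/c_L)^{1/(D-1)}\rfloor\ge q$, and therefore
\[
\beta^{D-1}\lfloor w/c_0\rfloor\ge\big(1-O(1/q)\big)\frac{w^2}{c_0c_L}.
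\]
A round has $(1+3/q)T$ layers. In both cases, the number of layers used is at most
\[
\big(1+O(1/q)\big)\frac{c_0c_L\,\nu^D}{(h-1)w^2}+O(T).
\]
As $T=O(\nu/q^D)$, this is at most $|I|$ if $C_1$ is large.
\end{proof}

\subsection{Proofs of the main results}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $q=\lceil C_2/\eps\rceil$, where $C_2$ is a large constant. We choose $C$ so that all hidden widths are at least $2q^{(D+1)^2}(c_0+c_L)$.

We begin with a). Let $n$ be the side of $Q$. If $n<q^{D+2}$, then Lemma~\ref{lem:span}~c) applies. So we assume $n\ge q^{D+2}$ and put $\nu=\lceil n/q\rceil\ge q^{D+1}$. The cube $Q$ is a union of $q^D$ cubes of side $\nu$, which we call \emph{cells}. Since $n\le n_L\le1+K^2L$, the number $l_0=\nu+K$ is $O(L/q)$.

We claim that any cell can be put in normal position with any interval $I$ of inner layers of a stage that come after layer $l_0$. Let $\{y,\dots,y+\nu-1\}\subseteq[n_L]$ be a side of the cell. The set $\sum_{l>l_0}S_l[k_l]\subset\Z$ has minimum $0$ and maximum $n_L-n_{l_0}$, and its consecutive elements differ by at most $K$. Let $y'$ be its largest element that is at most $y$. Either $y'$ is the maximum or $y-y'<K$. Since $n_{l_0}\ge\nu+K$, in both cases the side lies in $y'+[n_{l_0}]$. Doing this in every coordinate, we find $\gamma_l\in\Lambda_l$ for $l>l_0$ such that the cell lies in $\sum_l\gamma_l+[n_{l_0}]^D$. Dividing layer $l$ by $x^{\gamma_l}$ replaces $\Lambda_l$ by $\Lambda_l-\gamma_l$ and translates all end-to-end filters by $-\sum_l\gamma_l$. After this change, (N1)--(N3) hold, as claimed.

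We will apply Proposition~\ref{prop:cell} to each cell, with disjoint intervals $I$, and add the resulting networks by Lemma~\ref{lem:span}~b). Let stage $\sigma$ have $L_\sigma$ levels of width $c_\sigma$, and inner supports of size $h_\sigma$. Apart from the work registers, the cells together use at most
\[
C_1q^{D(D+2)}(c_0+c_L)\le C_1c_\sigma/q
\]
channels at each level of this stage. So in stage $\sigma$ we may take $w=\lfloor(1-C_1/q)c_\sigma\rfloor$, which is at least $q^{(D+1)^2}(c_0+c_L)$.

It remains to find the intervals. Stage $\sigma$ has $L_\sigma-O(L/q)$ consecutive inner layers after layer $l_0$. Summed over all cells, the second term of \eqref{eq:length}, together with rounding, accounts for $O(\nu)=O(L/q)$ layers. Since $L_\sigma\ge L/K$, stage $\sigma$ has room either for all cells or for at least
\[
\big(1-O(1/q)\big)\frac{(h_\sigma-1)c_\sigma^2L_\sigma}{c_0c_L\,\nu^D}-1
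\]
of them. There are at most $K$ stages, so at most $K+1$ layers are not inner layers. This gives
\[
P\le\sum_\sigma(h_\sigma-1)c_\sigma^2L_\sigma+O\big(\max_\sigma c_\sigma^2\big)\le\big(1+O(1/L)\big)\sum_\sigma(h_\sigma-1)c_\sigma^2L_\sigma .
\]
We also have $1/L=O(1/q)$ and $\nu^D\le(1+O(1/q))(n/q)^D$. So, unless one stage already holds all cells, the stages together have room for at least
\[
\big(1-O(1/q)\big)\frac{P}{c_0c_L\,n^D}\,q^D-K\ \ge\ \frac{1-O(1/q)}{1-\eps}\,q^D
\]
cells. This is at least $q^D$ if $C_2$ is large, which proves a).

Part b) follows from a) with $Q=\Omega$ and from Lemma~\ref{lem:upper}. That lemma also gives the upper bound in c). For the lower bound, we may assume $\eps<1/2$ and $N>(1-\eps)P$. Since $h_\sigma\ge4$ and $L_\sigma\ge2$, we have $P\ge\sum_\sigma(4(L_\sigma-1)-L_\sigma)c_\sigma^2\ge c_1^2$. Let $n$ be the largest integer with $c_0c_Ln^D\le(1-\eps)P$. Then $n<n_L$, and $n+1\ge D/\eps$ if $C$ is large. Hence $n^D\ge(1-\eps)(n+1)^D$, and a) gives $\dim\M\ge c_0c_Ln^D\ge(1-\eps)^2P$.
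\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:uniform}]
For $L\ge3$, a uniform architecture is $k$-regular. By \eqref{eq:uniform}, we have $P=(1+O(1/L))(h-1)Lc^2$ uniformly in $c$, where implied constants may now also depend on $c_0$ and $c_L$. The lower bound in a) follows from $P\ge N$. For the upper bound, let $\eps$ be a large constant multiple of $L^{-\eta}$. Every $c\ge\sqrt{N/((h-1)L)}$ then satisfies the width hypothesis of Theorem~\ref{thm:main}. Exceeding this value by a factor $1+O(\eps)$ ensures $N\le(1-\eps)P$.

For b), fix $\eps$. Theorem~\ref{thm:main}~c) covers all but finitely many $c$, so it remains to treat a fixed $c$. We use only one input and one output channel. Translates of $B=[c]g_1$ and $A=c[c]g_1$ can be produced by the first and the last $t$ layers, with $t$ independent of $L$. Apply Lemma~\ref{lem:diff} to the other $T=L-2t$ layers, with $w=c$, $\Pi=[k]^D$ and $v=\delta$. The set $A+B$ consists of $c^2$ points of $\ker\phi$, and $\phi$ is injective on $H_T$. So $d\mu$ has rank at least $c^2(h-1)T=(1-o(1))P$.
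\end{proof}

\subsection{A bound for every depth}

The constant in Theorem~\ref{thm:main} is large. A different argument, in the spirit of the Horace method used in \cite{AH}, gives the correct order in $L$ with a small explicit constant.

\begin{proposition}
A uniform architecture is thick if $c\ge D\lceil\sqrt L\,\rceil^{D-1}\max(c_0,c_L)$. It is filling if $c$ is at least twice this number.
\end{proposition}

\begin{proof}
Let $r=k-1$ and $\beta=\lceil\sqrt L\,\rceil$. We prove the first claim by induction on $L$, with $c$ fixed. For $L=2$ we have $c\ge2^Dc_0$. If $W_1$ contains the blocks $x^{ru}\Id_{c_0}$, $u\in[2]^D$, then $W_2W_1$ ranges over all filters.

Let $L\ge3$, so that $2\le\beta\le L-1$. Take a network $\theta$ of depth $L-1$. Let $F$ be the product of its first $\beta-1$ layers and $G$ the product of the other $L-\beta$. Insert an identity layer between them. The differential at the new network has image
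\[
\operatorname{Im}d\mu(\theta)+G\cdot\R\big[[k]^D\big]^{c\times c}\cdot F .
\]
For generic $\theta$, the first summand consists of all filters on $[(L-1)r+1]^D$, by induction. It remains to show that the second summand projects onto the filters on the shell $[Lr+1]^D\setminus[(L-1)r+1]^D$. This is a Zariski-open condition on $\theta$, so one example suffices.

Let $Y=\{\min(j\beta,L-\beta):j\in[\beta]\}$. Then $L-\beta\in Y$ and $Y+[\beta]=[L]$. Let $B$ consist of the points $ru$ with $u\in[\beta]^D$ and $\max_iu_i=\beta-1$. Let $A$ consist of the points $ru$ with $u\in Y^D$ and $\max_iu_i=L-\beta$. Both sets have at most $D\beta^{D-1}$ elements. Multiplying each channel by one monomial per layer, we can arrange $F=\mathbf B$ and $G=\mathbf A$. Since $A+B+[k]^D$ contains the shell, this is the required example.

The second claim follows by the doubling argument of \cite{BT,KTB}. If $\M$ contains an open set, then $\M-\M$ is a neighborhood of $0$ that is closed under scaling, so it is the whole space. It is contained in the function space for twice the width.
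\end{proof}

\subsection{Products of matrices of linear forms}\label{sec:abp}

A \emph{homogeneous algebraic branching program} of width $c$ for a form $f$ of degree $L$ is a factorization $f=W_L\cdots W_1$ into matrices of linear forms, each with at most $c$ rows and columns \cite{Nis,GGIL}.

\begin{theorem}
Fix $D\ge2$. The least $c$ such that every real form of degree $L$ in $D+1$ variables has a homogeneous algebraic branching program of width $c$ is
\[
(1+o(1))\sqrt{\frac{L^{D-1}}{D\cdot D!}}\qquad\text{as }L\to\infty .
\]
For ternary forms it is $(\frac12+o(1))\sqrt L$.
\end{theorem}

\begin{proof}
These programs are the networks with $c_0=c_L=1$ whose supports are the standard basis of $\Z^{D+1}$. Here $N=\binom{L+D}{D}$ and $P=(1+O(1/L))DLc^2$, so Lemma~\ref{lem:upper} gives the lower bound.

For the upper bound, fix a large integer $q$, let $L\to\infty$, and put $\nu=\lceil L/q\rceil$. Let $\Omega_i\subseteq\Omega$ consist of the exponents whose $i$-th coordinate is largest. Setting the $i$-th variable to $1$ turns every support into $\Delta$. In these coordinates, cover $\Omega_i$ by the cubes $y+[\nu]^D$, $y\in\nu\Z_{\ge0}^D$, that meet it. Their corners satisfy $\sum_jy_j\le DL/(D+1)$, so these cubes lie in $\Omega$. All but $O(q^{D-1})$ of them lie in $\Omega_i$, and the sets $\Omega_i$ overlap in $O(L^{D-1})$ points. The total number of cubes, over all $i$, is thus $m=(1+O(1/q))N/\nu^D$, which has order $q^D$.

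Let $l_0=D\nu$. Give each cube its own interval $I\subseteq\{l_0+1,\dots,L-1\}$, of length $(1-O(1/q))L/m$. For a given cube, at least $DL/(D+1)$ layers lie outside $I\cup\{1,\dots,l_0\}$. So we can write $y=\sum_l\gamma_l$ with $\gamma_l\in\Delta$, and with $\gamma_l=0$ on $I\cup\{1,\dots,l_0\}$. Dividing layer $l$ by $x^{\gamma_l}$ puts the cube and $I$ in normal position. Since $h-1=D$, condition \eqref{eq:length} holds for some $w=(1+O(1/q))\sqrt{N/(DL)}$, which tends to infinity. By Proposition~\ref{prop:cell} and Lemma~\ref{lem:span}, every form has a program of width $w+O(q^{D(D+2)})$. As $q$ can be arbitrarily large, the upper bound follows.
\end{proof}

\section{Optimization}\label{sec:opt}

Let $\ell$ be the square loss of a finite data set, viewed as a function on $\R[\Omega]^{c_L\times c_0}$, and let $\mathcal L=\ell\circ\mu$. If $P<N$ and the data determine a generic target filter, then no parameter attains $\min\ell$. Just above the threshold, gradient flow attains it from a suitable starting point.

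\begin{corollary}
In the setting of Theorem~\ref{thm:main}, assume $N\le(1-\eps)P$. There is a parameter $\theta_0$, depending only on the architecture, with the following property. For every data set and all sufficiently large $\lambda>0$, the gradient flow $\dot\theta=-\nabla\mathcal L(\theta)$ started at $\lambda\theta_0$ converges, and $\mathcal L(\theta(t))$ tends to $\min\ell$ exponentially fast.
\end{corollary}

\begin{proof}
Since the architecture spans $\Omega$, there is $\theta_0$ with $\mu(\theta_0)=0$ and $d\mu(\theta_0)$ surjective. The rest is the lazy training argument of \cite{COB}. The least singular value of $d\mu$ is bounded below on a ball of some radius $r$ around $\theta_0$. Since $\ell$ is a convex quadratic that is bounded below, $\|\nabla\ell\|^2$ is at least a positive multiple of $\ell-\min\ell$. Put $\mathcal E=\mathcal L-\min\ell$. As $\mu$ is homogeneous of degree $L$, there is $\kappa>0$, independent of $\lambda$, such that
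\[
\|\nabla\mathcal L\|\ge\omega\sqrt{\mathcal E},\qquad\omega=\kappa\lambda^{L-1},
\]
on the ball of radius $\lambda r$ around $\lambda\theta_0$. While the flow stays in this ball and $\mathcal E>0$, we have $\dot{\mathcal E}\le-\omega^2\mathcal E$ and $\frac{d}{dt}2\sqrt{\mathcal E}\le-\omega\|\dot\theta\|$. The trajectory therefore has length at most $2\sqrt{\ell(0)-\min\ell}/\omega$. For large $\lambda$ this is less than $\lambda r$, so the flow never leaves the ball.
\end{proof}

The corollary concerns a specific initialization. It does not assert that $\mathcal L$ is free of non-global local minima.

\section{Networks with ReLU activations}\label{sec:relu}

A \emph{ReLU network} with a given architecture adds a bias to each channel after each layer, and applies $t\mapsto\max(t,0)$ entrywise at each hidden level. We consider one output position, as a function of the input on $\Omega$.

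\begin{proposition}
A linear map agrees on $[0,1]^{\Omega\times c_0}$ with a ReLU network if and only if its filter lies in the function space $\M$ of the LCN with the same architecture.
\end{proposition}

Hence Theorem~\ref{thm:main} and Corollary~\ref{cor:uniform} also determine how many channels a ReLU network needs in order to compute every linear filter on its receptive field.

\begin{proof}
Given an LCN, choose the hidden biases so large that all pre-activations are positive on $[0,1]^{\Omega\times c_0}$. The output changes only by a constant, which the last bias removes.

Conversely, take a ReLU network with layers $W_1,\dots,W_L$. Consider the finitely many products $W_lM_{l-1}W_{l-1}\cdots M_1W_1$, where the $M_i$ are diagonal matrices with entries in $\{0,1\}$. Choose $z\in\R_{>0}^D$ and $\xi\in\R^{c_0}$ such that $f(z)\xi\ne0$ for every nonzero row $f$ of these products. Let $X^0$ be the input with all entries $1/2$, and let $X^1_u=X^0_u+tz^u\xi$ for a small $t>0$.

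We claim that, for inputs near $X^1$, the activation at level $l$ acts as a matrix $M_l$ that does not depend on the position. Suppose this holds before level $l$. Near $X^1$, the pre-activation of a given channel at position $u$ is then
\[
a+\sum_jf_j\,(X-X^0)_{S_{l+1}u+j},
\]
where $f=\sum_jf_jx^j$ is a row of $W_lM_{l-1}\cdots M_1W_1$. The pair $(a,f)$ does not depend on $u$, and it lies in a finite set that does not depend on $t$. At $X^1$ the pre-activation equals $a+tz^{S_{l+1}u}f(z)\xi$. If $a\ne0$, it has the sign of $a$ for all $u$, since $t$ is small. If $a=0$ and $f\ne0$, it has the sign of $f(z)\xi$ for all $u$. If $a=0$ and $f=0$, it vanishes identically near $X^1$. This proves the claim.

The derivative of the network at $X^1$ is thus the filter $W_LM_{L-1}W_{L-1}\cdots M_1W_1$, which lies in $\M$. If the network is linear on $[0,1]^{\Omega\times c_0}$, this derivative is its filter.
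\end{proof}

\section{Conclusion}

In dimension two and higher, a single channel reaches only a thin set of filters, because multivariate polynomials rarely factor. We showed that channels remove this obstruction at asymptotically no cost. For regular architectures with enough hidden channels, the parameter count modulo changes of basis determines both the filling threshold and the dimension of the function space, up to a factor $1+o(1)$.

Our sharp results are asymptotic, and we have not tried to optimize the error term. We did not determine the exact dimension for a given architecture, nor the generic fibers of the parameterization. The regime of fixed depth and many input and output channels, where the hidden widths are comparable to $c_0+c_L$, also remains open.

\begin{thebibliography}{99}

\bibitem{AKR} E.~M. Achour, K.~Kohn, and H.~Rauhut, \emph{The Riemannian geometry associated to gradient flows of linear convolutional networks}, arXiv:2507.06367, 2025.

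\bibitem{AH} J.~Alexander and A.~Hirschowitz, \emph{Polynomial interpolation in several variables}, J. Algebraic Geom., 4 (1995), pp.~201--222.

\bibitem{BT} G.~Blekherman and Z.~Teitler, \emph{On maximum, typical and generic ranks}, Math. Ann., 362 (2015), pp.~1021--1031.

\bibitem{COB} L.~Chizat, E.~Oyallon, and F.~Bach, \emph{On lazy training in differentiable programming}, in Advances in Neural Information Processing Systems 32, 2019.

\bibitem{DRT} J.-M. Diederen, H.~Rauhut, and U.~Terstiege, \emph{Convergence of gradient flow for learning convolutional neural networks}, arXiv:2601.08547, 2026.

\bibitem{GGIL} F.~Gesmundo, P.~Ghosal, C.~Ikenmeyer, and V.~Lysikov, \emph{Degree-restricted strength decompositions and algebraic branching programs}, arXiv:2205.02149, 2022.

\bibitem{HLX} J.~He, L.~Li, and J.~Xu, \emph{Approximation properties of deep ReLU CNNs}, Res. Math. Sci., 9 (2022), arXiv:2109.00190.

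\bibitem{JRG} M.~Jagadeesan, I.~Razenshteyn, and S.~Gunasekar, \emph{Inductive bias of multi-channel linear convolutional networks with bounded weight norm}, in Conference on Learning Theory, 2022.

\bibitem{KTB} J.~Kileel, M.~Trager, and J.~Bruna, \emph{On the expressive power of deep polynomial neural networks}, in Advances in Neural Information Processing Systems 32, 2019.

\bibitem{KMMT} K.~Kohn, T.~Merkh, G.~Mont\'ufar, and M.~Trager, \emph{Geometry of linear convolutional networks}, SIAM J. Appl. Algebra Geom., 6 (2022), pp.~368--406.

\bibitem{KMST} K.~Kohn, G.~Mont\'ufar, V.~Shahverdi, and M.~Trager, \emph{Function space and critical points of linear convolutional networks}, SIAM J. Appl. Algebra Geom., 8 (2024), arXiv:2304.05752.

\bibitem{Lov} S.~Lovett, \emph{Computing polynomials with few multiplications}, Theory Comput., 7 (2011), pp.~185--188.

\bibitem{Lup} O.~B. Lupanov, \emph{A method of circuit synthesis}, Izv. Vyssh. Uchebn. Zaved. Radiofiz., 1 (1958), pp.~120--140.

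\bibitem{MSMTK} G.~L. Marchetti, V.~Shahverdi, S.~Mereta, M.~Trager, and K.~Kohn, \emph{Algebra unveils deep learning: An invitation to neuroalgebraic geometry}, in International Conference on Machine Learning, 2025.

\bibitem{Nis} N.~Nisan, \emph{Lower bounds for non-commutative computation}, in ACM Symposium on Theory of Computing, 1991, pp.~410--418.

\bibitem{PS} M.~S. Paterson and L.~J. Stockmeyer, \emph{On the number of nonscalar multiplications necessary to evaluate polynomials}, SIAM J. Comput., 2 (1973), pp.~60--66.

\bibitem{Sha} V.~Shahverdi, \emph{Algebraic complexity and neurovariety of linear convolutional networks}, arXiv:2401.16613, 2024.

\bibitem{SMK} V.~Shahverdi, G.~L. Marchetti, and K.~Kohn, \emph{On the geometry and optimization of polynomial convolutional networks}, arXiv:2410.00722, 2024.

\bibitem{SZ} K.~Simonyan and A.~Zisserman, \emph{Very deep convolutional networks for large-scale image recognition}, in International Conference on Learning Representations, 2015.

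\bibitem{Ste} S.~K. Stein, \emph{The notched cube tiles $\R^n$}, Discrete Math., 80 (1990), pp.~335--337.

\bibitem{Sze} C.~Szegedy, V.~Vanhoucke, S.~Ioffe, J.~Shlens, and Z.~Wojna, \emph{Rethinking the Inception architecture for computer vision}, in IEEE Conference on Computer Vision and Pattern Recognition, 2016.

\bibitem{Zho} D.-X. Zhou, \emph{Universality of deep convolutional neural networks}, Appl. Comput. Harmon. Anal., 48 (2020), pp.~787--794.

\end{thebibliography}

\end{document}
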